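\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem*{assumptionprime}{Assumption 2$'$}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Dist}{Dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\nt}{n_{\mathrm{train}}}
\newcommand{\nv}{n_{\mathrm{valid}}}
\newcommand{\hL}{\widehat L}
\newcommand{\hw}{\widehat w}
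\newcommand{\hd}{\widehat d}
\newcommand{\hth}{\widehat\theta}

\title{A Short Proof of the Generalization Bounds for\\ Federated Learning on Adaptively Weighted Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang, Lin, Street and Baek proved two generalization bounds for a federated model whose node weights are tuned on a validation set by bilevel optimization. We give a short, self-contained proof of both. Its only probabilistic step bounds the Euclidean norm of the vector of sampling errors at the nodes. That vector does not involve the weights, so the learned weights can be handled by the Cauchy--Schwarz inequality and no set of weights has to be covered. The argument also improves the dependence of both bounds on the number of nodes.
\end{abstract}

\section{Introduction}
In federated learning (FL), several nodes fit a model together while each keeps its own data. When their distributions differ, a node with little data has to decide how much to rely on each of the others. Huang, Lin, Street and Baek~\cite{huang} let a validation set make this decision through a bilevel optimization problem, which we now recall.

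Let $l(\theta;z)$ be the loss of a parameter $\theta\in\Theta$ at a point $z\in\cZ$. Node $k\in\{0,1,\dots,K\}$ holds i.i.d.\ points $z_k^{(1)},\dots,z_k^{(n_k)}$ with distribution $p_k$. Its true and empirical losses are
\[
L_k(\theta):=\E_{z\sim p_k}\,l(\theta;z),\qquad
\hL_k(\theta):=\frac1{n_k}\sum_{i=1}^{n_k}l(\theta;z_k^{(i)}).
\]
Node $0$ holds the validation set, of size $n_0=\nv$. The nodes in $\cK:=\{1,\dots,K\}$ hold independent training sets, each of size $\nt\ge\nv$. The target is a minimizer $\theta^*$ of $L_0$ over $\Theta$.

For a cap $b\in[1/K,1]$, the admissible weights form the set $\Delta_K^b:=\{w\in[0,b]^K:\sum_kw_k=1\}$. Write $L_w:=\sum_{k\in\cK}w_kL_k$ and $\hL_w:=\sum_{k\in\cK}w_k\hL_k$, and let $\theta(w)$ and $\hth(w)$ be their minimizers over $\Theta$. The bilevel problem and its population version are
\begin{align}
\hw&\in\argmin_{w\in\Delta_K^b}\big\{\widehat F(w):=\hL_0(\hth(w))\big\},\tag{$\widehat{\mathrm P}$}\label{eq:P}\\
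\cW^*&:=\argmin_{w\in\Delta_K^b}\big\{F(w):=L_0(\theta(w))\big\}.\tag{$\mathrm P_*$}
\end{align}
The main results of \cite{huang}, Theorems 1 and 2 there, are high-probability bounds on the generalization gap
\[
\cE:=L_0(\hth(\hw))-L_0(\theta^*).
\]

Our \emph{contribution} is a simpler proof of these two theorems. The difficulty is that $\hw$ depends on the training data. We separate the weights from the data by considering, for a set $\cI$ of nodes,
\begin{equation}\label{eq:Z}
Z_\cI:=\sup_{\theta\in\Theta}\Big(\sum_{k\in\cI}\big(\hL_k(\theta)-L_k(\theta)\big)^2\Big)^{1/2}.
\end{equation}
However the weights were chosen, the sampling error that the nodes in $\cI$ contribute to $\hL_w$ is at most $Z_\cI$ times the Euclidean norm of their weights. One lemma bounds $Z_\cI$, and each theorem then takes a few deterministic lines.

\section{Related Work}
The closest work is the original proof in \cite[Appendices B and C]{huang}, which adapts the analysis of Chen et al.~\cite{chen}. We know of no other proof of these theorems. Ours is simpler in three respects. First, the original bounds three different empirical processes, indexed by $\Theta$, by $\Theta\times\Delta_K^b$, and by the product of $\Theta$ with a neighborhood of $\cW^*$. Each is treated by McDiarmid's inequality, symmetrization and Dudley's entropy integral. We prove one estimate, from first principles, and obtain its tail by Markov's inequality. Second, the original builds grids on both sets of weights, the second with two different mesh sizes, and integrates their entropies. These constructions disappear. Third, its six-term decomposition of $\cE$ becomes a single comparison of $\hL_{\hw}$ with $L_0$. We keep from \cite{huang} the way in which strong convexity and the error bound condition are used.

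Bounding an excess risk by a sampling error plus a discrepancy is standard in multiple-source adaptation~\cite{bendavid,mansour}. There too, data-dependent weights are often treated by covering the set of weights~\cite{mohri,mansour}. Recent excess risk bounds for learned weights, such as \cite{fermanian,kuruzov}, concern weighting rules other than \eqref{eq:P}.

The tools in our lemma are classical. Symmetrization and chaining~\cite{dudley} are carried out for exponential moments in \cite{pollard}, and bounds for a fixed weight vector are well known; see, e.g., \cite[Lemma 12]{su}. We still use chaining once. We write a chain as a convex combination of its rescaled links, as in \cite{talagrand}, which reduces this step to the AM--GM inequality. To pass from linear forms to a Euclidean norm we average over a Gaussian vector. This is the method of mixtures~\cite{delapena}, used in the same way by Hsu, Kakade and Zhang~\cite{hsu} for a single sub-Gaussian vector.

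\section{Generalization Performance}
We use the assumptions of \cite{huang}, with the same numbering, but omit the conditions on gradients and Hessians, which are not needed. Throughout, $\Theta$ is a closed convex subset of a Euclidean space. It has more than one point, since otherwise there is nothing to prove.

\begin{assumption}[Well-behaved function]\label{as:well}
The loss takes values in $[0,1]$ and is continuous in $\theta$. For $k\in\cK$, the function $\hL_k$ is almost surely $\ell_0$-Lipschitz and $\mu$-strongly convex. The function $L_0$ is $\ell_0$-Lipschitz.
\end{assumption}

The condition on $L_0$ is implicit in \cite{huang}, where it is used in the proof of Theorem 1. It is automatic under Assumption 2$'$ below, and it cannot be dropped in general.\footnote{Take $K=1$, $\Theta=[-1,1]$, $\cZ=\{-1,0,1\}$, $p_1$ uniform on $\{\pm1\}$ and $p_0$ the point mass at $0$. Let $l(\theta;\pm1)=(\theta\mp1)^2/4$ and $l(\theta;0)=1-\exp(-\nt^2\theta^2)$. All other hypotheses of Theorem~\ref{thm:one} hold with $\ell_0=1$, $\mu=1/2$, $C_\cH=2$ and $\nu=3$. For odd $\nt$ we have $|\hth(\hw)|\ge1/\nt$, so $\cE\ge1-1/e$ however large the samples are.}

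\begin{assumption}[Learnability]\label{as:learn}
Every $w\in\cW^*$ has $\theta(w)=\theta^*$.
\end{assumption}

\begin{assumptionprime}[Identical neighbors]
For some $\cJ\subsetneq\cK$ of size $J$, we have $p_k=p_0$ for all $k\in\cJ$, and $\cW^*$ consists of the weights in $\Delta_K^b$ that are supported on $\cJ$.
\end{assumptionprime}

Assumption 2$'$ gives $L_w=L_0$ for $w\in\cW^*$, and hence Assumption~\ref{as:learn}. Since $\cW^*$ is nonempty, it also gives $bJ\ge1$.

\begin{assumption}[Error bound condition]\label{as:eb}
For some $C_r>0$ and $r\ge1$, every $w\in\Delta_K^b$ satisfies $\Dist(w,\cW^*)\le C_r\,(F(w)-\min F)^{1/r}$, where $\Dist$ is the Euclidean distance.
\end{assumption}

\begin{assumption}[Covering numbers]\label{as:cover}
For every probability measure $Q$ on $\cZ$ and every $\epsilon\in(0,1]$, the class $\cH:=\{l(\theta;\cdot):\theta\in\Theta\}$ is covered by at most $(C_\cH/\epsilon)^\nu$ balls of radius $\epsilon$ in $L_2(Q)$. Here $C_\cH$ and $\nu$ are positive constants.
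\end{assumption}

Taking $\epsilon=1$ shows that $C_\cH\ge1$. We also have $\nu\ge1$: by strong convexity some $l(\cdot;z)$ is nonconstant, so its range contains an interval, and we may take $Q$ to be the point mass at $z$.

As in \cite{huang}, a constant is \emph{universal} if it depends only on $C_\cH$ and $C_r$. Fix $\delta\in(0,1)$ and put
\[
t:=\log\frac1\delta,\qquad \kappa:=\frac{\ell_0}{\sqrt\mu},\qquad
\alpha:=\frac{\nu+t}{\nv},\qquad \beta_m:=\frac{\nu+m+t}{\nt},\qquad c:=\sqrt{288\log(4C_\cH)}.
\]
The following results are proved in Appendix~\ref{sec:proofs}.

\begin{theorem}[Bound independent of statistical distance]\label{thm:one}
Under Assumptions~\ref{as:well}, \ref{as:learn} and \ref{as:cover}, with probability at least $1-\delta$,
\begin{equation}\label{eq:one}
\max\big\{\cE,\;F(\hw)-\min F\big\}\le3c\,\big(\alpha^{1/2}+\kappa\,(b\beta_K)^{1/4}\big).
\end{equation}
\end{theorem}

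Theorem 1 of \cite{huang} is this bound with $Kb^2$ in place of $b$. It follows because $b\le Kb^2$. For uncapped weights ($b=1$), the second term in \eqref{eq:one} is smaller than the original by a factor $K^{1/4}$.

The second theorem involves the statistical distance
\[
G:=\sup_{\theta\in\Theta}\Big(\sum_{k\in\cK}\big(L_k(\theta)-L_0(\theta)\big)^2\Big)^{1/2},
\]
which has the same form as \eqref{eq:Z} and enters the proof in the same way.

\begin{theorem}[Bound dependent on statistical distance]\label{thm:two}
Under Assumptions~\ref{as:well}, 2$'$, \ref{as:eb} and \ref{as:cover}, with probability at least $1-\delta$,
\begin{gather}
\hd:=\Dist(\hw,\cW^*)\le3c\,C_r\big(\alpha^{\frac1{2r}}+\kappa^{\frac1r}(b\beta_K)^{\frac1{4r}}\big),\label{eq:dist}\\
\cE\le2c\sqrt{b\beta_J}+2c\,\hd\sqrt{\beta_K}+2\hd\,G.\label{eq:two}
\end{gather}
\end{theorem}

Since $\hd\le\sqrt2$, this gives $\cE=O\big(\nt^{-1/2}+G\,(\nv^{-1/(2r)}+\nt^{-1/(4r)})\big)$ when the other parameters are fixed. That is Corollary 1 of \cite{huang}, without its requirement that the samples be large. Theorem 2 of \cite{huang} is the following statement.

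\begin{corollary}[Original form of the bound]\label{cor:orig}
Under the assumptions of Theorem~\ref{thm:two}, there are universal constants $C_w$ and $C_e$ such that, with probability at least $1-3\delta$,
\begin{gather}
\hd\le\varepsilon:=C_w\big(\alpha^{\frac1{2r}}+\kappa\,(Kb^2\beta_K)^{\frac1{4r}}\big),\label{eq:origdist}\\
\cE\le C_e\sqrt{\frac{\nu+J+t}{N_\varepsilon}}+C_e\frac{\varepsilon(K-J)}{b\sqrt{N_\varepsilon}}+2\varepsilon G,
\qquad N_\varepsilon:=\frac{\nt}{b^2J+\varepsilon^2(K-J)}.\label{eq:orig}
\end{gather}
\end{corollary}

One exponent needs comment. The proof in \cite{huang} takes an $r$th root and so produces $\kappa^{1/r}$, as in \eqref{eq:dist}, whereas the statement there has $\kappa$, as in \eqref{eq:origdist}. This matters only if $\kappa<1$. Appendices~\ref{sec:lemma} and \ref{sec:proofs} replace the whole of the original argument. Appendix~\ref{sec:small} is a supplement showing that \eqref{eq:origdist} also holds for $\kappa<1$, a case that the original argument does not reach.

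\section{Conclusion}
Both generalization bounds for \eqref{eq:P} follow from one estimate in which the weights do not appear. The sampling error is then controlled by two facts about the weights: their norm is at most $\sqrt b$, and their norm on the dissimilar nodes is at most their distance to $\cW^*$.

\appendix
\section{Technical Lemma}\label{sec:lemma}
Every class to which we apply the lemma is continuously parametrized by a subset of a Euclidean space. The suprema below can therefore be taken over countable sets and are measurable.

\begin{lemma}\label{lem:main}
Let $\cF$ be a class of functions $\cZ\to[-1,1]$ that satisfies Assumption~\ref{as:cover} with constants $(A,v)$ in place of $(C_\cH,\nu)$. Let $\cI$ be a set of $m$ nodes with independent samples of size $n$, and define
\[
\xi(f):=\Big(\frac1n\sum_{i=1}^nf(z_k^{(i)})-\E_{z\sim p_k}f(z)\Big)_{k\in\cI}\in\mathbb R^m.
\]
Then, for every $\eta\in(0,1)$, with probability at least $1-\eta$,
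\[
\sup_{f\in\cF}\|\xi(f)\|^2\le\frac{144}{n}\Big(2v\log(4A)+\frac m2+\log\frac1\eta\Big).
\]
\end{lemma}

\begin{proof}
Put $M:=(4A)^{2v}$. We first show that, for each fixed $u\in\mathbb R^m\setminus\{0\}$,
\begin{equation}\label{eq:mgf}
\E\sup_fe^{\langle u,\xi(f)\rangle}\le Me^{18\|u\|^2/n}.
\end{equation}
Let $X(f):=\frac2n\sum_{k,i}\sigma_{ki}u_kf(z_k^{(i)})$, where the $\sigma_{ki}$ are independent uniform signs. Let $X'$ be the same sum, with the same signs, over an independent copy of the data. Then
\[
\E\sup_fe^{\langle u,\xi(f)\rangle}\le\E\sup_fe^{(X(f)-X'(f))/2}\le\E\sup_fe^{X(f)}.
\]
The first step is Jensen's inequality over the copy; the signs may be inserted because exchanging a point with its copy preserves the joint law. The second holds because $e^{(x-x')/2}\le(e^x+e^{-x'})/2$ and $-X'$ has the law of $X$.

Now fix the data, and let $\|\cdot\|_Q$ be the $L_2$ norm of the probability measure that puts mass $u_k^2/(n\|u\|^2)$ on each $z_k^{(i)}$. Since $\cosh x\le e^{x^2/2}$,
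\begin{equation}\label{eq:cosh}
\E_\sigma e^{X(g)}\le e^{2\|u\|^2\|g\|_Q^2/n}\qquad\text{for every function }g.
\end{equation}
Let $\cF_0:=\{0\}$ and, for $j\ge1$, let $\cF_j$ be a smallest $2^{-j}$-net of $\cF$ in this norm. Let $\cG_j$ be the set of functions in $2^j(\cF_j-\cF_{j-1})$ of norm at most $3$. Then $|\cG_j|\le M_j:=(2^jA)^{2v}$, and $\prod_{j\ge1}M_j^{2^{-j}}=M$ because $\sum_{j\ge1}j2^{-j}=2$. For $f\in\cF$ with nearest points $f_j\in\cF_j$, the function $g_j:=2^j(f_j-f_{j-1})$ lies in $\cG_j$, and telescoping gives $X(f)=\sum_{j\ge1}2^{-j}X(g_j)$. By the AM--GM inequality,
\[
\frac{e^{X(f)}}{M}=\prod_{j\ge1}\Big(\frac{e^{X(g_j)}}{M_j}\Big)^{2^{-j}}
\le\sum_{j\ge1}\frac{2^{-j}}{M_j}\sum_{g\in\cG_j}e^{X(g)}.
\]
The right side does not depend on $f$, and by \eqref{eq:cosh} its mean over the signs is at most $e^{18\|u\|^2/n}$. This proves \eqref{eq:mgf}.

Finally, draw $u\sim N(0,\frac n{72}I_m)$ independently of the data. Since $\E_ue^{\langle u,y\rangle}=e^{n\|y\|^2/144}$ for every $y\in\mathbb R^m$,
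\[
\E\sup_fe^{n\|\xi(f)\|^2/144}\le\E_u\,\E\sup_fe^{\langle u,\xi(f)\rangle}\le M\,\E_ue^{18\|u\|^2/n}=M\,2^{m/2}.
\]
Markov's inequality completes the proof.
\end{proof}

\section{Proofs of Main Theorems and Corollary}\label{sec:proofs}
Apply Lemma~\ref{lem:main} to $\cH$ with $\eta=\delta/3$, taking $\cI=\{0\}$, $\cI=\cK$ and, under Assumption 2$'$, $\cI=\cJ$. Since $m/2+\log3\le2m$ and $\nu\ge1$, with probability at least $1-\delta$ we have
\begin{equation}\label{eq:event}
Z_{\{0\}}\le c\sqrt{2\alpha},\qquad Z_\cK\le c\sqrt{\beta_K},\qquad Z_\cJ\le c\sqrt{\beta_J}.
\end{equation}
We work on this event. We use that $\|w\|^2\le b\sum_kw_k=b$ on $\Delta_K^b$, and the following elementary fact:
\begin{equation}\label{eq:erm}
\text{if $|\phi-\psi|\le a$ everywhere and $x$ minimizes $\psi$, then $\phi(x)-\inf\phi\le2a$.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
By Cauchy--Schwarz, $|\hL_w-L_w|\le\sqrt b\,Z_\cK$ for every $w\in\Delta_K^b$. Strong convexity and \eqref{eq:erm} give
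\[
\frac\mu2\|\hth(w)-\theta(w)\|^2\le\hL_w(\theta(w))-\hL_w(\hth(w))\le2\sqrt b\,Z_\cK,
\]
so
\[
R:=\ell_0\sup_{w\in\Delta_K^b}\|\hth(w)-\theta(w)\|\le2\sqrt c\,\kappa\,(b\beta_K)^{1/4}.
\]
The value $L_0(\hth(w))$ is within $R$ of $F(w)$ and within $Z_{\{0\}}$ of $\widehat F(w)$. Hence \eqref{eq:erm} gives
\begin{equation}\label{eq:outer}
F(\hw)-\min F\le2Z_{\{0\}}+2R.
\end{equation}
By Assumption~\ref{as:learn}, $\min F=L_0(\theta^*)$, so $\cE\le2Z_{\{0\}}+3R$. Both bounds are at most the right side of \eqref{eq:one}, because $c\ge4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Assumption~\ref{as:eb}, inequality \eqref{eq:one} and the subadditivity of $x\mapsto x^{1/r}$ give \eqref{eq:dist}. Every element of $\cW^*$ vanishes outside $\cJ$, so $\sum_{k\in\cK\setminus\cJ}\hw_k^2\le\hd^{\,2}$. Since $L_k=L_0$ for $k\in\cJ$,
\[
\hL_{\hw}-L_0=\sum_{k\in\cJ}\hw_k(\hL_k-L_k)+\sum_{k\in\cK\setminus\cJ}\hw_k\big[(\hL_k-L_k)+(L_k-L_0)\big].
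\]
By Cauchy--Schwarz, $|\hL_{\hw}-L_0|\le\sqrt b\,Z_\cJ+\hd\,(Z_\cK+G)$ on $\Theta$. As $\hth(\hw)$ minimizes $\hL_{\hw}$, \eqref{eq:erm} and \eqref{eq:event} give \eqref{eq:two}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:orig}]
If $\kappa\ge1$, then \eqref{eq:dist} implies \eqref{eq:origdist} because $b\le Kb^2$. For $\kappa<1$, see Appendix~\ref{sec:small}. We may thus replace $\hd$ by $\varepsilon$ in \eqref{eq:two}. From $bJ\ge1$ and $K-J\ge1$ we get $\nt/N_\varepsilon\ge\max\{b,\varepsilon^2\}$, and therefore
\[
\sqrt{b\beta_J}+\varepsilon\sqrt{\beta_K}
\le(\sqrt b+\varepsilon)\sqrt{\beta_J}+\varepsilon\sqrt{\frac{K-J}{\nt}}
\le2\sqrt{\frac{\nu+J+t}{N_\varepsilon}}+\varepsilon\sqrt{\frac{K-J}{bN_\varepsilon}}.
\]
Since $(K-J)/b\ge1$, this proves \eqref{eq:orig} with $C_e=4c$. The same computation works for any $\varepsilon\ge\hd$.
\end{proof}

\section{The Exponent of \texorpdfstring{$\kappa$ When $\kappa<1$}{kappa When kappa Is Small}}\label{sec:small}
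This supplement is not used in Theorems~\ref{thm:one} and \ref{thm:two}. It closes the gap between the exponent proved in \cite{huang} and the one stated there, by applying Lemma~\ref{lem:main} to differences of losses. It is the only place where we need $\nt\ge\nv$, a weak form of the standing assumption $\nt\gg\nv$ of \cite{huang}.

\begin{proposition}
Suppose that the assumptions of Theorem~\ref{thm:two} hold and $\kappa<1$. For a universal $C_w$, \eqref{eq:event} and \eqref{eq:origdist} hold together with probability at least $1-2\delta$.
\end{proposition}

\begin{proof}
Write $n:=\nt$, $x:=(\nu+t)/n\le\alpha$ and $B:=Kb^2\beta_K$. For a universal $C\ge1$ to be chosen, let
\[
s:=C\sqrt r\,\max\{\sqrt x,\ \kappa^rB^{1/4}\}.
\]
It suffices to show that $\min\{R,1\}\le s$ with probability at least $1-\delta$. Indeed, \eqref{eq:outer} and $0\le F\le1$ then give $F(\hw)-\min F\le(3c+2C)\sqrt r\,(\sqrt\alpha+\kappa^rB^{1/4})$, and Assumption~\ref{as:eb} gives \eqref{eq:origdist} because $r^{1/(2r)}\le2$. We may assume $s<1$, so that $1/n\le x\le s^2<1$.

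For $k\in\cK$, the loss $l(\cdot;z)$ is $\ell_0$-Lipschitz for $p_k$-almost every $z$. Otherwise some pair $\theta,\theta'$ from a countable dense set would satisfy $l(\theta;z)-l(\theta';z)>\ell_0\|\theta-\theta'\|$ with positive probability. With positive probability this would occur at all $n$ points of node $k$, contrary to Assumption~\ref{as:well}. After we discard a null set, Lemma~\ref{lem:main} therefore applies with $(A,v)=(2C_\cH/s,2\nu)$ to
\[
\cF:=\big\{(l(\theta;\cdot)-l(\theta';\cdot))/s:\ \theta,\theta'\in\Theta,\ \ell_0\|\theta-\theta'\|\le s\big\}.
\]

Let $m:=\lceil1/b\rceil\le\min\{K,2/b\}$. For $w\in\Delta_K^b$ and $y\in\mathbb R^K$, the number $|\langle w,y\rangle|$ is at most $b$ times the sum of the $m$ largest $|y_k|$, and hence at most $\sqrt{2b}$ times their Euclidean norm. Apply the lemma to each of the at most $(eKb)^m$ sets of $m$ training nodes, with $\eta=\delta(eKb)^{-m}$. With $\xi$ now taken over $\cK$, we find that, with probability at least $1-\delta$, the quantity $T:=\sup_{w\in\Delta_K^b,\,f\in\cF}|\langle w,\xi(f)\rangle|$ satisfies
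\[
T^2\lesssim x+bx\log\frac1x+\frac{\log(Kb)}n.
\]
Here $\lesssim$ hides a factor that depends on $C_\cH$ but not on $C$.

Put $\rho:=\max\{1,B^{1/4}/\sqrt x\}$. From $B\ge bx$ we get $1/x\le\rho^4/b$, so $b\log(1/x)\le1+4\log\rho$. From $B\ge(Kb)^2/n$ and $x<1$ we get $(Kb)^2\le nx\rho^4$, so $\log(Kb)\le nx(1+2\log\rho)$. Thus $T^2\lesssim x(1+\log\rho)\le rx\rho^{2/r}$. As $\kappa<1$,
\[
\kappa^2T\lesssim\sqrt{rx}\,(\kappa^r\rho)^{1/r}\le\sqrt{rx}\,\max\{1,\kappa^r\rho\}=s/C.
\]
A sufficiently large universal $C$ therefore gives $2\kappa^2T<s$.

Suppose that $R>s$. Then, for some $w$, the segment from $\theta(w)$ to $\hth(w)$ contains a point $\theta$ with $\ell_0\|\theta-\theta(w)\|=s$. Convexity gives $\hL_w(\theta)\le\hL_w(\theta(w))$. Each $L_k=\E\hL_k$ with $k\in\cK$ is $\mu$-strongly convex, so
\[
\frac{s^2}{2\kappa^2}\le L_w(\theta)-L_w(\theta(w))\le\hL_w(\theta)-\hL_w(\theta(w))+sT\le sT.
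\]
This contradicts $2\kappa^2T<s$. Hence $R\le s$.
\end{proof}

\end{document}
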